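# Powers of a mapping under a linear constraint: residuals and strong convergence of hybrid Mann-type iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many hybrid methods alternate a Mann step for the $n$th power of a mapping $S$ with steps that enforce other constraints. We show that this combination can destroy two properties which, for linear problems, each ingredient has separately. For every relaxation sequence bounded away from $0$ and $1$, constant sequences included, we construct an orthogonal operator $S$ and one subspace constraint for which strong convergence fails and, as the starting point varies, the residuals dominate any prescribed square summable sequence. The latter result is exact, since the residuals of the hybrid method of Latif, Al-Mazrooei, Alofi and Yao are square summable whenever $S$ is Lipschitz continuous and the kernel is $\frac12\|\cdot\|^2$. If $S$ is linear and nonexpansive and $I-S$ is angle-bounded, we prove strong convergence and a polynomial residual rate that is uniform over all subspace constraints. Strong convergence can fail when the angle condition is weakened by a logarithmic factor with any exponent greater than $2$.

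**MSC:** 47H09; 47J25; 47A12; 47A20

**Keywords:** modified Mann iteration; asymptotic regularity; strong convergence; orthogonal operator; angle-bounded operator

## 1 Introduction and formulations

Let $H$ be a real Hilbert space and $D$ a nonempty closed convex subset of $H$. We write $P_D$ for the metric projection onto $D$, and $\operatorname{Fix}(S)$ for the fixed point set of a mapping $S:D\to D$.

In 1991, Schu [1] approximated fixed points of asymptotically nonexpansive mappings by the modified Mann iteration $x_{n+1}=\delta_nx_n+(1-\delta_n)S^nx_n$. Kim and Xu [2], and then Sahu *et al.* [3], enlarged the class of admissible mappings. The class in [3] consists of the asymptotically $k$-strict pseudocontractions in the intermediate sense, which satisfy

$$\|S^nx-S^ny\|^2\le(1+\gamma_n)\|x-y\|^2+k\|x-S^nx-(y-S^ny)\|^2+c_n \tag{1.1}$$

with $k\in[0,1)$ and nonnegative null sequences $\{\gamma_n\}$ and $\{c_n\}$.

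In 2014, Latif *et al.* [4] placed this step inside the hybrid algorithm

$$\begin{cases}
z_n=\Lambda_nS_{r_n}^{(\Theta,\varphi)}(I-r_nA)x_n,\\
k_n=\delta_nz_n+(1-\delta_n)S^nz_n,\\
x_{n+1}=\alpha_n(u+\gamma f(x_n))+\beta_nk_n+[(1-\beta_n)I-\alpha_n(I+\mu V)]W_nGk_n.
\end{cases}\tag{1.2}$$

Here $S_r^{(\Theta,\varphi)}$ is an equilibrium resolvent with kernel $K$, and $\Lambda_n$ is a finite product of forward-backward operators $J_{R_i,\lambda_{i,n}}(I-\lambda_{i,n}B_i)$. The nonexpansive mappings $W_n$ and $G$ encode countably many fixed point problems and a system of generalized equilibria. The hypotheses of [4, Theorem 3.1] include $\sum(\alpha_n+\gamma_n+c_n)<\infty$ and $k+\epsilon\le\delta_n\le1-\epsilon$ for some $\epsilon>0$. Under these hypotheses, the authors obtain $\|z_n-Sz_n\|\to0$ and weak convergence to a point of the common solution set $\Omega$.

The simplest way in which the powers $S^n$ can meet a constraint is the iteration

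$$z_1\in M,\qquad z_{n+1}=P_M\bigl(\delta_nz_n+(1-\delta_n)S^nz_n\bigr),\qquad \epsilon\le\delta_n\le1-\epsilon, \tag{1.3}$$

where $M$ is a closed subspace and $S:H\to H$ is linear and nonexpansive. To obtain it from (1.2), take $D=H$, $K=\frac12\|\cdot\|^2$, $u=0$, $f=0$, $V=I$ and $(1+\mu)\alpha_n<1$. Keep one inclusion, with $R_1=0$, $B_1=I-P_M$ and $\lambda_{1,n}=1$, and make all other constraints trivial. The vectors $z_n$ of (1.2) are then those of (1.3), multiplied by scalars that decrease to a positive limit.

Without the constraint, (1.3) converges strongly and its residuals decay at a uniform rate. For constant $\delta_n$, the same is true if we keep the constraint and replace $S^n$ by $S$; see Remark 4.2. This suggests the following question.

*Do strong convergence for linear data and a uniform residual rate survive when the powers and the constraint are used together?*

The classical examples of merely weak convergence, due to Genel and Lindenstrauss [5] and Hundal [6], are nonlinear, as is the recent one of Bauschke and Tung [7]. Iterates of one linear averaged operator converge strongly by a theorem of Baillon *et al.* [8], and Sakai [9] proved strong convergence of quasi-periodic products of orthogonal projections. The divergent products of projections in [10–12] therefore need a specially chosen order. In 2024, Ando *et al.* [13] proved strong convergence for products of decreasing positive contractions. This covers (1.3) when $S$ is positive and $\delta_n$ is constant.

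On the quantitative side, Kohlenbach and Lambov [14] and Kohlenbach and Leuştean [15] obtained metastability bounds for the unconstrained modified Mann iteration. It is noted in [15] that no uniform effective rate exists in the much larger class of asymptotically weakly quasi-nonexpansive mappings. We have found no earlier treatment of the question above.

We answer both parts of the question in the negative, for every sequence $\{\delta_n\}$ allowed in (1.3), with an orthogonal operator $S$ and a subspace $M$ depending on that sequence (Theorem 3.2). For Lipschitz continuous $S$ and $K=\frac12\|\cdot\|^2$, the nonnegative sequences dominated by residuals of (1.2) turn out to be exactly the square summable ones (Corollary 3.1). Both properties are restored in (1.3) if $I-S$ is angle-bounded (Theorem 4.1), whereas a logarithmic weakening of this condition already permits divergence in norm (Theorem 3.3).

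## 2 Preliminaries

We put $t_n=1-\delta_n$. An orthogonal operator is a surjective linear isometry. Spectra and numerical ranges refer to complexifications.

**Definition 2.1** A bounded linear monotone operator $B$ is *angle-bounded* with constant $\kappa\ge1$ if

$$|\langle Bx,y\rangle|\le\kappa\langle Bx,x\rangle^{1/2}\langle By,y\rangle^{1/2},\quad\forall x,y\in H.$$

For normal $S$, the operator $I-S$ is angle-bounded exactly when $|1-\lambda|\le C\operatorname{Re}(1-\lambda)$ on the spectrum of $S$, for some constant $C>0$.

**Lemma 2.1** (see [13]) *If $I\ge T_1\ge T_2\ge\cdots\ge0$ are self-adjoint operators on a Hilbert space, then $\{T_n\cdots T_1x\}$ converges strongly for every $x$.*

**Lemma 2.2** (Crouzeix and Palencia [16]) *Let a compact set $\Sigma\subset\mathbf C$ contain the numerical range of a bounded operator $S$. Then $\|\psi(S)\|\le(1+\sqrt2)\max_\Sigma|\psi|$ for every rational function $\psi$ without poles in $\Sigma$.*

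The next lemma is a form of the standard Naimark dilation. For other results on prescribing compressions of powers, see Müller and Tomilov [17].

**Lemma 2.3** *Let $E$ and $E_i$ be countably many real Hilbert spaces. Let $S_i$ be linear and nonexpansive on $E_i$, and let $V_i:E\to E_i$ be linear with $\sum_i\|V_iy\|^2\le\frac14\|y\|^2$. Put*

$$H=E\oplus\bigoplus_iE_i,\qquad S=I\oplus\bigoplus_iS_i,\qquad Jy=\Bigl(\bigl(I-\textstyle\sum_iV_i^*V_i\bigr)^{1/2}y,\ (V_iy)_i\Bigr),\qquad M=JE.$$

*Then $J$ is an isometry, and $z_n=Jy_n$ satisfies (1.3) if and only if*

$$y_{n+1}=(I-t_nQ_n)y_n,\qquad Q_n=\sum_iV_i^*(I-S_i^n)V_i. \tag{2.1}$$

*Each $I-t_nQ_n$ is nonexpansive and has an inverse of norm at most $2$. Moreover, $\|z_n-Sz_n\|\ge\|(I-S_i)V_iy_n\|$ for every $i$.*

*Proof* We have $J^*J=I$, $JJ^*=P_M$ and $I-t_nQ_n=J^*(\delta_nI+t_nS^n)J$. Also $\|Q_n\|\le\frac12$. The last assertion follows by retaining one coordinate. □

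## 3 Residual and divergence theorems

We begin with the upper bound, which is a quantitative form of the argument leading to [4, (3.25)].

**Theorem 3.1** *Let $S:D\to D$ be Lipschitz continuous and satisfy (1.1) with $\sum(\gamma_n+c_n)<\infty$. Let $p\in\operatorname{Fix}(S)$ and $k+\epsilon\le\delta_n\le1-\epsilon$. Suppose that the mappings $F_n:D\to H$ satisfy, for some $\rho>0$ and all large $n$,*

$$\|F_nx-p\|^2\le\|x-p\|^2-\rho\|x-F_nx\|^2,\quad\forall x\in D. \tag{3.1}$$

*If $\{z_n\}\subset D$, $k_n=\delta_nz_n+t_nS^nz_n$ and $\sum\|z_{n+1}-F_nk_n\|<\infty$, then $\sum\|z_n-Sz_n\|^2<\infty$.*

*Proof* Expanding the square and using (1.1), we get

$$\|k_n-p\|^2\le(1+\gamma_n)\|z_n-p\|^2+c_n-\epsilon^2\|z_n-S^nz_n\|^2.$$

With $e_n=\|z_{n+1}-F_nk_n\|$, it follows that, for large $n$,

$$\begin{aligned}\|z_{n+1}-p\|^2\le{}&(1+e_n)\bigl[(1+\gamma_n)\|z_n-p\|^2+c_n\bigr]+e_n+e_n^2\\&-\epsilon^2\|z_n-S^nz_n\|^2-\rho\|k_n-F_nk_n\|^2.\end{aligned}$$

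Hence $\{z_n\}$ is bounded and the two subtracted terms are summable. In particular, $\|z_n-S^nz_n\|$ and $\|z_{n+1}-z_n\|$ are square summable.

Since $k<1$, (1.1) gives $\|S^nx-S^ny\|\le C(\|x-y\|+\sqrt{c_n})$ with $C$ independent of $n$. Therefore every term on the right of

$$\|z_n-Sz_n\|\le\|z_n-z_{n+1}\|+\|z_{n+1}-S^{n+1}z_{n+1}\|+\|S^{n+1}z_{n+1}-S^{n+1}z_n\|+\|S(S^nz_n)-Sz_n\|$$

is square summable. □

**Remark 3.1** Theorem 3.1 applies to (1.2), under the hypotheses of [4, Theorem 3.1], whenever $S$ is Lipschitz continuous and $K=\frac12\|\cdot\|^2$. Take $p\in\Omega$ and

$$F_n=\Lambda_{n+1}S_{r_{n+1}}^{(\Theta,\varphi)}(I-r_{n+1}A)\bigl(\beta_nI+(1-\beta_n)W_nG\bigr).$$

This mapping fixes $p$. For large $n$ it is a product of a fixed number of uniformly averaged mappings, so it is uniformly averaged [18] and satisfies (3.1). Since the iterates are bounded [4], we have $e_n=O(\alpha_n)$.

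Our main result shows that nothing more can be said about the size of the residuals.

**Theorem 3.2** *Let $\{\delta_n\}\subset[\epsilon,1-\epsilon]$, where $\epsilon>0$. There exist a separable real Hilbert space $H$, an orthogonal operator $S$ on $H$, a closed subspace $M$ and a constant $c=c(\epsilon)>0$ such that (1.3) has the following properties:*

(i) *for some $z_1\in M$, the sequence $\{z_n\}$ does not converge strongly;*

(ii) *for every $\xi\in\ell^2$, there is $z_1\in M$ with $\|z_1\|=\|\xi\|_{\ell^2}$ and*

$$\|z_n-Sz_n\|\ge c|\xi_n|,\quad\forall n\ge1.$$

*Proof* We make (2.1) translate a bump function along the real line at a prescribed speed $v(n)$. Two circle rotations act near each integer $j$. The first has a very small angle, so its $n$th power contributes a speed proportional to $n$. The second has its $n_j$th power equal to the identity, where $n_j$ is a time at which the bump passes $j$, so it contributes a speed proportional to $n-n_j$. Together they reproduce the tangent line of $v$ at $n_j$.

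Fix $r>1$; for this theorem $r=2$ suffices. Fix a real function $\chi\in C_c^\infty(-1,1)$ whose translates $\chi_j=\chi(\cdot-j)$ satisfy $\sum_{j\in\mathbf Z}\chi_j^2=1$. Then $\|\chi\|_{L^2}=1$. Below, $C$ denotes constants depending only on $\epsilon$, $r$ and $\chi$. The integer $n_0\ge16$ will be taken large in terms of these three data.

*Step 1. The prescribed motion.* Let $N\ge2n_0$ be an integer or $\infty$, and put

$$\mathcal N=\{n\in\mathbf Z:n_0\le n\le N-n_0\},\qquad L(x)=x\Bigl(1-\frac xN\Bigr),\qquad v(x)=\frac{\log^rL(x)}{L(x)}.$$

For $n\in\mathcal N$ we have $\frac12\min\{n,N-n\}\le L(n)\le\min\{n,N-n\}$. On $(0,N)$ we have $|L'|\le1$ and $|L''|=2/N\le1/L(n)$. Thus $|x-n|\le L(n)/2$ implies $\frac12\le L(x)/L(n)\le\frac32$ and

$$C^{-1}v(n)\le v(x)\le Cv(n),\qquad |v'(x)|\le\frac{Cv(n)}{L(n)},\qquad |v''(x)|\le\frac{Cv(n)}{L(n)^2}. \tag{3.2}$$

Set $\eta_n=1/(v(n)L(n)^2)=1/(L(n)\log^rL(n))$. Then, uniformly in $N$,

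$$v(n)^2\le C\eta_n,\qquad\sum_{n\in\mathcal N}\eta_n\le C\log^{1-r}n_0. \tag{3.3}$$

Define $X_{n_0}=0$, $X_{n+1}=X_n+t_nv(n)$ and $f_n=\chi(\cdot-X_n)$. We claim that, for $n,n'\in\mathcal N$,

$$|X_n-X_{n'}|\le4\quad\Longrightarrow\quad|n-n'|\le\min\{C/v(n),\,L(n)/2\}. \tag{3.4}$$

Indeed, let $d=\min\{|n-n'|,\lfloor L(n)/2\rfloor\}$. By (3.2), the $d$ increments between $n$ and $n'$ that are nearest to $n$ have sum at least $\epsilon dv(n)/C$. Hence $d\le C/v(n)=CL(n)/\log^rL(n)$. For large $n_0$ this is less than $\lfloor L(n)/2\rfloor$, so $d=|n-n'|$ and (3.4) follows.

*Step 2. The operators.* Let $E=L^2(\mathbf R)$ and $\mathbf T=\mathbf R/4\mathbf Z$. Define $\Gamma_j:E\to L^2(\mathbf T)$ by letting $\Gamma_jy$ be the $4$-periodization of $\chi_jy$. Then $\Gamma_j^*h=\chi_jh$ and $\sum_j\|\Gamma_jy\|^2=\|y\|^2$. Since $\sum_j\chi_j\chi_j'=0$,

$$\sum_j\Gamma_j^*(\Gamma_jf_n)'=\sum_j\chi_j(\chi_jf_n)'=f_n'. \tag{3.5}$$

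The rotations $U_ah=h(\cdot-a)$ are orthogonal on $L^2(\mathbf T)$, with $U_a^n=U_{na}$ and $U_{a+4}=U_a$. For smooth $h$, Taylor's formula gives

$$\|h-U_ah-ah'\|\le\tfrac12a^2\|h''\|. \tag{3.6}$$

The same inequality holds for translations on $\mathbf R$.

Call $j$ *active at* $n\in\mathcal N$ if $|X_n-j|<2$. At most four integers are active at $n$, and $\Gamma_jf_n=0$ for all the others. For each $j$ that is active at some time, choose one such time $n_j$ and put

$$a_j=\frac{12v(n_j)}{n_j},\qquad \sigma_j=v'(n_j)-\frac{v(n_j)}{n_j},\qquad b_j=\pm\frac4{n_j}\Bigl\lceil\frac{n_j}{L(n_j)}\Bigr\rceil,\qquad w_j=\frac{\sigma_j}{b_j},$$

where the sign is chosen so that $w_j\ge0$. By (3.2) and $L(n_j)\le n_j$, for large $n_0$ we have

$$n_jb_j\in4\mathbf Z,\qquad\frac4{L(n_j)}\le|b_j|\le\frac8{L(n_j)},\qquad w_j\le Cv(n_j)\le\frac1{12}. \tag{3.7}$$

Apply Lemma 2.3 with the pairs $(V_i,S_i)$ running through

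$$(12^{-1/2}\Gamma_j,\ U_{a_j})\quad\text{and}\quad(w_j^{1/2}\Gamma_j,\ U_{b_j}).$$

These satisfy $\sum_i\|V_iy\|^2\le\frac16\|y\|^2$, and the resulting $S$ is orthogonal.

*Step 3. The iteration follows the bump.* Since $n_jb_j\in4\mathbf Z$,

$$Q_nf_n=\sum_{j\text{ active at }n}\Gamma_j^*\Bigl[\frac1{12}(I-U_{na_j})+w_j(I-U_{(n-n_j)b_j})\Bigr]\Gamma_jf_n.$$

If $j$ is active at $n$, then $|X_n-X_{n_j}|<4$, so (3.4) applies with $n'=n_j$. The function $\Gamma_jf_n$ and its first two derivatives have norms at most $C$.

Expand each bracket by (3.6). The coefficient of $(\Gamma_jf_n)'$ is

$$\frac{na_j}{12}+w_j(n-n_j)b_j=v(n_j)+v'(n_j)(n-n_j).$$

By (3.2) and (3.4), it differs from $v(n)$ by at most $C\eta_n$. By (3.2)–(3.4) and (3.7), the remainders are at most

$$C\bigl[(na_j)^2+w_j(n-n_j)^2b_j^2\bigr]\le C\Bigl[v(n)^2+\frac1{v(n)L(n)^2}\Bigr]\le C\eta_n.$$

Thus (3.5) yields $\|Q_nf_n-v(n)f_n'\|\le C\eta_n$. Also $\|f_{n+1}-f_n+t_nv(n)f_n'\|\le Cv(n)^2$ by (3.6). Consequently,

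$$\|f_{n+1}-(I-t_nQ_n)f_n\|\le C\eta_n\qquad(n,n+1\in\mathcal N). \tag{3.8}$$

By Lemma 2.3, there is $y_1$ with $\|y_1\|\le2^{n_0}$ for which $y_{n_0}=f_{n_0}$. The operators in (2.1) are nonexpansive, so (3.3) and (3.8) give

$$\|y_n-f_n\|\le C\sum_{i\in\mathcal N}\eta_i\le\frac14,\quad\forall n\in\mathcal N, \tag{3.9}$$

once $n_0$ is large. We now fix $n_0$. It does not depend on $N$.

*Step 4. Divergence.* Take $N=\infty$. Then $\sum v(n)=\infty$, so $X_n\to\infty$. For each $n\ge n_0$ and all sufficiently large $n'$, the unit vectors $f_n$ and $f_{n'}$ have disjoint supports. By (3.9), $\|z_n-z_{n'}\|\ge\sqrt2-\frac12$. Hence $\{z_n\}$ is not a Cauchy sequence.

*Step 5. A large residual at a prescribed time.* Let $m\ge n_0$ and take $N=m+n_0$. Put $\tau=(8n_0)^{-1/2}$. To the family in Step 2, add the pair

$$V_*=\tau\langle\cdot,f_m\rangle:E\to\mathbf R,\qquad S_*=-1.$$

Lemma 2.3 still applies because $\tau^2\le\frac1{12}$. The new pair changes $Q_nf_n$ by at most $2\tau^2|\langle f_n,f_m\rangle|$. By (3.4), this quantity vanishes for all but at most $1+L(m)/2\le n_0$ indices $n\in\mathcal N$. The bound in (3.9) therefore increases by at most $2\tau^2n_0=\frac14$. Choosing $y_1$ as before, we obtain $\|z_1\|\le2^{n_0}$, $\|y_m-f_m\|\le\frac12$ and

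$$\|z_m-Sz_m\|\ge2\tau|\langle y_m,f_m\rangle|\ge\tau.$$

After normalization, we have a unit starting vector $z^{(m)}$ whose residual at time $m$ is at least $c:=2^{-n_0}\tau$.

For $m<n_0$, use Lemma 2.3 with $E=\mathbf R$, the single pair $(\frac12,-1)$ and $y_1=1$. The residual at time $m$ is $y_m\ge2^{-m}\ge c$, so a vector $z^{(m)}$ is available in this case too.

Finally, take the orthogonal direct sum of the triples $(H,S,M)$ from Step 4 and from Step 5, over all $m\ge1$. Iteration (1.3) acts on each summand separately. The summand from Step 4 gives (i), and $z_1=\bigoplus_m\xi_mz^{(m)}$ gives (ii). □

Divergence persists when all spectral points other than $1$ lie inside the unit disc and approach $1$ almost nontangentially.

**Theorem 3.3** *Let $\{\delta_n\}\subset[\epsilon,1-\epsilon]$ and $r>1$. There exist a normal nonexpansive operator $S$ on a separable real Hilbert space, a closed subspace $M$ and $z_1\in M$ such that (1.3) does not converge strongly, although every spectral point $\lambda\ne1$ of $S$ satisfies*

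$$|1-\lambda|\le2(1-|\lambda|)\log^{2r}\frac{24}{|1-\lambda|}. \tag{3.10}$$

*Proof* Put $\phi(0)=0$ and $\phi(s)=s/\log^{2r}(12/s)$ for $0<s\le2$. This function is continuous and increasing, and $\phi(s)\le s/3$. In the preceding construction with $N=\infty$, replace each rotation $U$ by

$$\widetilde U=U\bigl(I-\phi(|I-U|)\bigr),\qquad |I-U|=\bigl((I-U)^*(I-U)\bigr)^{1/2}.$$

The new $S$ is normal and nonexpansive. Its spectral points have the form $\lambda=\zeta(1-\phi(s))$ with $|\zeta|=1$ and $s=|1-\zeta|$. Since $1-|\lambda|=\phi(s)$ and $|1-\lambda|\le2s$, we get (3.10).

For $0<a\le s\le2$,

$$\frac{\phi(s)}{\phi(a)}\le\frac sa\Bigl(1+\log\frac sa\Bigr)^{2r}\le C\Bigl(\frac sa\Bigr)^2.$$

On the Fourier mode $e^{i\omega x}$, the operator $|I-U_a|$ is multiplication by a number not exceeding $\min\{2,|a\omega|\}$. Parseval's identity therefore gives, for $0<|a|\le1$ and smooth $h$,

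$$\|\widetilde U_a^nh-U_a^nh\|\le n\|\phi(|I-U_a|)h\|\le Cn\phi(|a|)(\|h\|+\|h''\|).$$

If $j$ is active at $n$ and $n_0$ is large, then $a_j\le Cv(n)/n\le8/n$ and $|b_j|=4/n_j\le8/n$. For $s\le8/n$ we have $\phi(s)\le s/\log^{2r}n$. Hence the replacement changes $Q_nf_n$ by at most

$$\frac{Cn}{\log^{2r}n}\sum_{j\text{ active at }n}(a_j+w_j|b_j|)\le\frac{Cv(n)}{\log^{2r}n}=C\eta_n.$$

Thus (3.8) holds with a larger constant. For sufficiently large $n_0$, (3.9) and Step 4 apply again. □

**Corollary 3.1** *Consider the instances of (1.2) that satisfy the hypotheses of [4, Theorem 3.1] with $S$ Lipschitz continuous and $K=\frac12\|\cdot\|^2$. A nonnegative sequence $\{\xi_n\}$ satisfies $\xi_n\le\|z_n-Sz_n\|$ for all $n$, in some such instance, if and only if $\sum\xi_n^2<\infty$. Moreover, for one fixed choice of operators and parameters,*

$$\inf_{n\ge1}\ \sup\{\|z_n-Sz_n\|:\operatorname{dist}(x_1,\Omega)\le1\}>0.$$

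*Proof* Necessity follows from Remark 3.1. Sufficiency follows from Theorem 3.2(ii), the reduction in Section 1 and a rescaling of $x_1$. For the last assertion, let $\xi$ run through the coordinate vectors of $\ell^2$ and note that $0\in\Omega$. □

**Corollary 3.2** *For every $\{\delta_n\}\subset[\epsilon,1-\epsilon]$, there are orthogonal operators $S_1,S_2$ on a separable real Hilbert space such that the parallel iteration*

$$x_{n+1}=\delta_nx_n+\tfrac12(1-\delta_n)(S_1^nx_n+S_2^nx_n)$$

*fails to converge strongly for some $x_1$. For each $\xi\in\ell^2$, some $x_1$ gives $\|x_n-S_1x_n\|\ge|\xi_n|$ for all $n$.*

*Proof* With $S$ and $M$ from Theorem 3.2, let $S_1=S$ and $S_2=(2P_M-I)S(2P_M-I)$. For $x\in M$ we have $\frac12(S_1^n+S_2^n)x=P_MS^nx$, so on $M$ the iteration coincides with (1.3). □

## 4 Strong convergence theorem

We now show that a bounded angle excludes both phenomena, without any normality assumption. The use of the numerical range calculus follows Badea and Seifert [19], and the rate comes from a discrete form of Widman's hole-filling argument [20]. The letters $A$, $B$, $G$ and $R$ no longer refer to (1.2).

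**Theorem 4.1** *Let $S:H\to H$ be linear and nonexpansive, and let $I-S$ be angle-bounded with constant $\kappa$. Let $M$ be any closed subspace and $\Omega=M\cap\operatorname{Fix}(S)$. Then the sequence (1.3) converges strongly to $P_\Omega z_1$, and*

$$\|z_n-Sz_n\|\le Cn^{-\theta}\operatorname{dist}(z_1,\Omega),\quad\forall n\ge1,$$

*where $C,\theta>0$ depend only on $\kappa$ and $\epsilon$.*

*Proof* All constants in this proof depend only on $\kappa$ and $\epsilon$. Since $\operatorname{Fix}(S)=\operatorname{Fix}(S^*)$, the vector $P_\Omega z_n$ is independent of $n$. Subtracting it, we may assume that $z_n\perp\Omega$. Put

$$B_n=I-S^n,\qquad B=B_1,\qquad q_n(x)=\langle B_nx,x\rangle,\qquad A=\tfrac12(B+B^*),\qquad G_n=nA(I+nA)^{-1}.$$

Nonexpansivity gives $\|B_nx\|^2\le2q_n(x)$. The operators $G_n$ increase, the operators $G_n/n$ decrease, and $A/3\le G_n\le I$. Moreover,

$$g_n(x):=\langle G_nx,x\rangle=\min_{x'\in H}\{\|x-x'\|^2+nq_1(x')\}.$$

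*Step 1. Two estimates for the powers.* We show that

$$|\langle B_nx,y\rangle|\le C\sqrt{g_n(x)g_n(y)},\qquad g_n(x)\le C\bigl(q_n(x)+\|Bx\|^2\bigr). \tag{4.1}$$

Fix $n$. Let $R=(I+nB)^{-1}$, $Y=I-R=nBR$ and $p(x)=\langle Yx,x\rangle$. The identity $\langle Yx,y\rangle=\langle Yx,Yy\rangle+n\langle BRx,Ry\rangle$ gives

$$p(x)=\|Yx\|^2+nq_1(Rx)\ge g_n(x),\qquad|\langle Yx,y\rangle|\le\kappa\sqrt{p(x)p(y)}.$$

In particular, $\|Yx\|^2\le p(x)\le\|x\|^2$. The same argument for $B^*$ gives $\|Y^*x\|^2\le p(x)$. Next, $p(x)=n\langle BRx,x\rangle\le\kappa\sqrt{p(x)\,nq_1(x)}$, so $p\le\kappa^2nq_1$. Using $p(x)\le2p(x-x')+2p(x')$ and minimizing over $x'$, we obtain

$$g_n\le p\le2\kappa^2g_n. \tag{4.2}$$

We have $Y=\psi(S)$, where $\psi(\lambda)=n(1-\lambda)/(1+n(1-\lambda))$. For $|\lambda|\le1$ and $s=\min\{1,n|1-\lambda|\}$,

$$s/2\le|\psi(\lambda)|\le s,\qquad|1-\lambda^n-\psi(\lambda)|\le3s^2.$$

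The last inequality is immediate if $s=1$. If $s<1$, both $1-\lambda^n$ and $\psi(\lambda)$ are within $s^2$ of $n(1-\lambda)$. Lemma 2.2, applied on the unit disc, now gives $B_n=Y+YZY$ with $\|Z\|\le C$. Hence

$$|\langle(B_n-Y)x,y\rangle|\le C\|Yx\|\sqrt{p(y)}.$$

Together with (4.2), this proves the first estimate in (4.1). Taking $y=x$, we also get

$$p(x)\le2q_n(x)+C\|Yx\|^2. \tag{4.3}$$

For $w=x+iy$ in the complexification, angle-boundedness gives

$$|\operatorname{Im}\langle Bw,w\rangle|\le2\kappa\sqrt{q_1(x)q_1(y)}\le\kappa\operatorname{Re}\langle Bw,w\rangle.$$

With $\kappa'=1+\kappa$, the numerical range of $S$ therefore lies in

$$\Sigma=\{\lambda:|\lambda|\le1,\ |1-\lambda|\le\kappa'\operatorname{Re}(1-\lambda)\}.$$

Let $\lambda\in\Sigma$ and $d=|1-\lambda|$. If $d\ge1/\kappa'$, then $\operatorname{Re}(1-\lambda)\ge(\kappa')^{-2}$. Otherwise $1-|\lambda|^2=2\operatorname{Re}(1-\lambda)-d^2\ge d/\kappa'$, so $\operatorname{Re}(1-\lambda^n)\ge1-e^{-nd/(2\kappa')}$. In both cases,

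$$|\psi(\lambda)|\le C\,|(1-\lambda^n)+(1-\lambda)|.$$

The quotient of these two rational functions has a removable singularity at $1$. Lemma 2.2 thus yields $\|Yx\|\le C\|(B_n+B)x\|$. With (4.2) and (4.3), this proves the second estimate in (4.1).

*Step 2. Summability.* From $z_{n+1}=P_M(z_n-t_nB_nz_n)$ we get

$$\|z_{n+1}\|^2\le\|z_n\|^2-2\epsilon^2q_n(z_n),\qquad\|z_{n+1}-z_n\|\le\|B_nz_n\|. \tag{4.4}$$

Since $B=B_{n+1}-SB_n$, it follows that

$$\|Bz_n\|\le3\|B_nz_n\|+\|B_{n+1}z_{n+1}\|,\qquad\|Bz_{n+1}\|\le\|Bz_n\|+2\|B_nz_n\|. \tag{4.5}$$

Put $h_n=g_n(z_n)$. By (4.1) and (4.5), $h_n+h_{n+1}\le C(q_n(z_n)+q_{n+1}(z_{n+1}))$. Consequently,

$$\sum_{j=i}^nh_j\le C\sum_{j=i}^nq_j(z_j)\quad(i<n),\qquad\sum_{j=1}^\infty h_j\le C\|z_1\|^2. \tag{4.6}$$

*Step 3. Strong convergence.* The self-adjoint operators $T_n=(I-P_MG_n)|_M$ satisfy $I\ge T_1\ge T_2\ge\cdots\ge0$, and

$$z_{j+1}=T_jz_j+P_M(G_j-t_jB_j)z_j.$$

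Fix $m<n$ and a unit vector $w\in M$. Set $w_{n-1}=w$ and $w_{j-1}=T_jw_j$. Since $I-T_j\le I-T_j^2$, we have $g_j(w_j)\le\|w_j\|^2-\|w_{j-1}\|^2$, whence $\sum_{j=m}^{n-1}g_j(w_j)\le1$. By (4.1),

$$|\langle z_n-T_{n-1}\cdots T_mz_m,w\rangle|=\Bigl|\sum_{j=m}^{n-1}\langle(G_j-t_jB_j)z_j,w_j\rangle\Bigr|\le C\Bigl(\sum_{j\ge m}h_j\Bigr)^{1/2}.$$

The right side is independent of $n$ and $w$, and tends to $0$ as $m\to\infty$. For each $m$, the vectors $T_{n-1}\cdots T_mz_m$ converge strongly by Lemma 2.1. Hence $\{z_n\}$ is a Cauchy sequence. Since $\|Bz_n\|^2\le2q_1(z_n)\le6h_n\to0$, its limit lies in $\Omega\cap\Omega^\perp=\{0\}$.

*Step 4. The rate.* Let $i<n\le2i$. Since $z_i\in M$, for $i\le j\le n$ we have

$$\|z_{j+1}-z_i\|^2\le\|z_j-z_i\|^2-2\epsilon^2q_j(z_j)+2|\langle B_jz_j,z_i\rangle|.$$

Sum over $j$, and use (4.1), (4.6) and $g_j(z_i)\le2h_i$. This gives $\sum_{j=i}^nh_j\le C\sqrt{h_i}\sum_{j=i}^n\sqrt{h_j}$. By the Cauchy–Schwarz inequality, there is $C_0\ge1$ such that

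$$\sum_{j=i}^nh_j\le C_0(n-i+1)h_i.$$

Fix $n\ge4$ and write $E_l=h_{n-l+1}+\cdots+h_n$. For $2\le l\le n/2$, the last inequality reads $E_l\le C_0l(E_l-E_{l-1})$. Therefore

$$h_n=E_1\le E_{\lfloor n/2\rfloor}\prod_{l=2}^{\lfloor n/2\rfloor}\Bigl(1-\frac1{C_0l}\Bigr)\le Cn^{-1/C_0}\|z_1\|^2.$$

For $n<4$ the same bound follows from (4.6). Since $\|Bz_n\|^2\le6h_n$, the theorem holds with $\theta=1/(2C_0)$. □

**Corollary 4.1** *The conclusions of Theorem 4.1 hold, with constants depending only on $S$ and $\epsilon$, if the linear nonexpansive operator $S$ satisfies any of the following conditions:*

(i) *$S$ is self-adjoint;*

(ii) *$I-S$ has closed range;*

(iii) *$S$ is a finite convex combination of finite products of orthogonal projections.*

*Proof* We check that $B=I-S$ is angle-bounded. In case (i), this is the Cauchy–Schwarz inequality. In case (ii), $\ker B=\ker B^*$ gives

$$|\langle Bx,y\rangle|\le\|Bx\|\operatorname{dist}(y,\ker B)\le C\|Bx\|\|By\|\le2C\sqrt{q_1(x)q_1(y)}.$$

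In case (iii), the numerical range of $S$ lies in a Stolz domain [19, Proposition 4.1 and Remark 4.2(c)]. The form of $B$ is then sectorial, and the Cauchy–Schwarz inequality for sectorial forms applies. □

**Remark 4.1** Let $p\ge1$, and consider the normal nonexpansive operators whose spectra satisfy $|1-\lambda|^p\le C(1-|\lambda|)$ for some $C$. By Theorems 3.3 and 4.1, iteration (1.3) converges strongly for all these operators, all subspaces and all starting points if and only if $p=1$. We have not decided whether (3.10) with $0<r\le1$ forces strong convergence, nor found the best exponent $\theta$.

**Remark 4.2** Both ingredients of (1.3) are needed in Theorem 3.2. Estimates (4.4) and (4.5) do not use angle-boundedness, so $\sum\|Bz_n\|^2\le C\|z_1\|^2$ for every linear nonexpansive $S$. If $M=H$, the steps commute with $B$. Then $\|Bz_n\|$ is nonincreasing and is at most $Cn^{-1/2}\|z_1\|$. Strong convergence follows from $H=\ker B\oplus\overline{\operatorname{ran}B}$.

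If instead $S^n$ is replaced by $S$ and $t_n=t$ is constant, we iterate one linear averaged operator on $M$. The iterates converge strongly [8]. The displacements are nonincreasing, and their squares have sum at most $C\|z_1\|^2$. Hence

$$\|Bz_n\|^2\le2t^{-1}\langle z_n-z_{n+1},z_n\rangle\le Cn^{-1/2}\|z_1\|^2.$$
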